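\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\overline{\Omega}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dO}{d_\Omega}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}_n}
\newcommand{\vg}{\mathbf{g}_n}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

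\title{A Short Proof of Uniform Convergence Rates\\ for Lipschitz Learning on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bungert, Calder, and Roith proved that infinity harmonic functions on geometric graphs converge to absolutely minimizing Lipschitz extensions at an explicit uniform rate, for all bandwidths above the connectivity scale. We give a short, self-contained proof of their theorem. Following a single path in the graph shows that the growth of the discrete solution on a ball almost doubles when the radius is doubled. Any two functions with this property can be compared by looking at one extremal vertex. The argument needs no graph cones, no comparison principle for the graph equation, no nonlocal infinity Laplace equation, and no patching lemma. It also improves the cube root in the error estimate to a square root.
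\end{abstract}

\tableofcontents

\section{Introduction}

Continuum limits describe how graph-based learning methods behave on large data sets. In Lipschitz learning \cite{KRSS}, labels on a subset $\cO_n$ of a point cloud $\Omega_n$ are propagated by solving the graph infinity Laplace equation, and the limit is an absolutely minimizing Lipschitz extension (AMLE) \cite{ACJ}. The quality of the approximation depends on the resolution $\delta_n$ of the cloud and on the bandwidth $h$ of the graph. Sparse graphs, for which $h$ is only slightly larger than $\delta_n$, are the cheapest to compute with and the hardest to analyze.

Convergence without a rate was proved by Le Gruyer \cite{LG} for unweighted graphs with $h\gg\delta_n$, and by Calder \cite{C} for smooth kernels with $h\gg\delta_n^{2/3}$. Roith and Bungert \cite{RB} proved Gamma-convergence of the Lipschitz constant. Rates for wide stencils are due to Smart \cite{S} and, for a related two-scale scheme, to Li and Salgado \cite{LS}. Bungert, Calder, and Roith \cite{BCR} obtained a rate in the whole range $h\gg\delta_n$, for general kernels, domains, and label sets. Their main theorem bounds the uniform error by a multiple of
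\begin{equation}\label{eq:E}
    \eps+\sqrt[3]{E},\qquad\text{where}\quad
    E:=\frac{\delta_n}{h\eps}+\frac{h}{\eps^2}+\frac{\phi(h)}{h\eps},
\end{equation}
and by a multiple of $\eps+E$ if the gradient of the AMLE stays away from zero. Here $\eps>2h$ is a free length scale, and $\phi$ measures how far the domain is from being convex.

The proof in \cite{BCR} has several layers. Calder's discrete comparison principle yields comparison with graph cones. Convergence of these cones then shows that maxima of the graph solution over $\eps$-balls form an approximate subsolution of a nonlocal infinity Laplace equation. Three results from \cite{S} are applied to that equation: a maximum principle, a patching lemma which removes small gradients, and a perturbation to strict supersolutions. Five approximate Lipschitz lemmas mediate between the graph and the continuum. The later papers \cite{BCR2,B} follow the same scheme, and we know of no other proof of the theorem.

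We base the proof on one inequality instead. Write $v^r(x)$ for the maximum of $v$ over the ball of radius $r$ around $x$. Away from the labels, the discrete solution, the AMLE, and their negatives all satisfy
\[
    v^{2\eps-h}-v\geq(2-\theta)(v^\eps-v),\qquad\text{with $\theta$ of order $\eps E$}.
\]
Two observations make the argument short.
\begin{itemize}
    \item On the graph, the inequality is witnessed by one explicit path. We walk towards the maximum point in the $\eps$-ball until we have gained at least the average amount per step, and from there we climb along steep edges.
    \item The inequality implies a comparison estimate directly. Consider the vertices at which a perturbed difference of the two solutions exceeds all its values near the labels. Maximizing the \emph{growth of the two solutions} over this finite set shows that both are almost flat on it. So the difference cannot be large there.
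\end{itemize}
Regions of small gradient, which have to be patched in \cite{BCR}, are thus exactly what gives the estimate here. Since the error in the inequality is multiplicative, we obtain $\sqrt E$ in place of $\sqrt[3]{E}$ at no extra cost.

Several ingredients are borrowed. Taking maxima over balls is the idea of Armstrong and Smart \cite{AS1,AS2}, and doing so on a scale $\eps$ larger than $h$ is the idea of \cite{BCR}. That slopes do not decrease along steepest ascent paths is well known, see \cite{PSSW,HW}. The cone argument in Section~\ref{sec:continuum} is standard \cite{CEG,ACJ,JS}. The quadratic change of the dependent variable goes back to Jensen \cite{J} and is used in \cite{AS2,S,BCR}. The closest relatives of our comparison argument are the extremal point argument of \cite{LG,AS1}, which treats exact sub- and supersolutions, and the separate handling of flat regions in \cite{CGW,PSSW}. Our contribution consists of the two observations above. We use no result on the infinity Laplacian without proving it.

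Section~\ref{sec:main} contains the setting and the theorem. We prove the inequality on the graph in Section~\ref{sec:discrete} and in the continuum in Section~\ref{sec:continuum}. Section~\ref{sec:convergence} gives the comparison estimate and finishes the proof.

\section{Setting, Assumptions, and Main Results}\label{sec:main}

The setting and the four assumptions are those of \cite{BCR}. Vertices are printed in bold.

\subsection{The Discrete Problem}

Let $\Omega_n\subset\R^d$ be finite, let $\emptyset\neq\cO_n\subset\Omega_n$, and let $h>0$.

\begin{assumption}\label{ass:kernel}
The kernel $\eta:(0,\infty)\to[0,\infty)$ is nonincreasing and vanishes on $(1,\infty)$. The supremum $\sigma_\eta:=\sup_{t>0}t\eta(t)$ is positive and is attained at some $t_0\in(0,1]$.
\end{assumption}

The weights are $w(\vx,\vy):=\eta(|\vx-\vy|/h)/(\sigma_\eta h)$ for $\vx\neq\vy$, and $w(\vx,\vx):=0$. Given labels $\vg:\cO_n\to\R$, the discrete problem for $\vu:\Omega_n\to\R$ reads
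\begin{equation}\label{eq:discrete}
\begin{cases}
    \displaystyle\min_{\vy\in\Omega_n}w(\vx,\vy)(\vu(\vy)-\vu(\vx))+\max_{\vy\in\Omega_n}w(\vx,\vy)(\vu(\vy)-\vu(\vx))=0,&\vx\in\Omega_n\setminus\cO_n,\\
    \vu(\vx)=\vg(\vx),&\vx\in\cO_n.
\end{cases}
\end{equation}
The graph Lipschitz constant $\Lip_n(\vg)$ is the smallest nonnegative number such that
\[
    |\vg(\vx_k)-\vg(\vx_0)|\leq\Lip_n(\vg)\sum_{i=1}^k w(\vx_{i-1},\vx_i)^{-1}
\]
whenever $\vx_0,\dots,\vx_k$ are vertices with $\vx_0,\vx_k\in\cO_n$ and all weights in the sum are positive.

\subsection{Discrete to Continuum}

Let $\Omega\subset\R^d$ be open, bounded, and connected, with $\Omega_n\subset\cl$. Let $\cO\subset\cl$ be closed and nonempty. With $d_H$ denoting the Euclidean Hausdorff distance, the resolution is
\[
    \delta_n:=\max\{d_H(\Omega_n,\cl),\,d_H(\cO_n,\cO)\}.
\]
We fix Euclidean closest point projections $\pi_n:\cl\to\Omega_n$ and $\pi_{\cO_n}:\cO\to\cO_n$. Both move points by at most $\delta_n$. The piecewise constant extension of $\vu$ is $u_n:=\vu\circ\pi_n$.

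\subsection{The Continuum Problem}

Let $\dO(x,y)\geq|x-y|$ be the infimum of the lengths of $C^1$ curves from $x$ to $y$ in $\cl$.

\begin{assumption}\label{ass:domain}
There are $r_\Omega>0$ and $\phi:[0,\infty)\to[0,\infty)$, with $\phi(s)/s\to0$ as $s\downarrow0$, such that
\[
    \dO(x,y)\leq|x-y|+\phi(|x-y|)\qquad\text{for all $x,y\in\cl$ with $|x-y|\leq r_\Omega$}.
\]
We set $\sigma_\phi(h):=\sup_{0<s\leq h}\phi(s)/s$.
\end{assumption}

Under this assumption $\dO$ is finite and induces the Euclidean topology. So $(\cl,\dO)$ is a compact length space, and any two of its points are joined by a shortest curve \cite[Section 2.5]{BBI}, which we call a geodesic. We write $D$ for the diameter of this space, $B(x,r)$ for its \emph{closed} balls, and $\dist_\Omega$ for the distance to a set. Open sets and boundaries are taken relative to $\cl$.

Let $\Lip_\Omega(u;A)$ be the Lipschitz constant of $u$ on $A$ with respect to $\dO$. A function $u\in C(\cl)$ is an AMLE of $g:\cO\to\R$ if
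\begin{equation}\label{eq:AMLE}
\begin{cases}
    \Lip_\Omega(u;\overline V)=\Lip_\Omega(u;\partial V)&\text{for all open and connected $V\subset\cl\setminus\cO$},\\
    u=g&\text{on }\cO.
\end{cases}
\end{equation}

\subsection{Main Results}

The remaining assumptions concern the labels and the length scales.

\begin{assumption}\label{ass:data}
There is $L>0$, independent of $n$, such that $\Lip_n(\vg)\leq L$, $\Lip_\Omega(g;\cO)\leq L$, and $|\vg(\pi_{\cO_n}(z))-g(z)|\leq L\delta_n$ for all $z\in\cO$.
\end{assumption}

\begin{assumption}\label{ass:scaling}
The numbers $\delta_n$, $h$, and $\eps$ satisfy
\[
    h\leq r_\Omega,\qquad 2h<\eps,\qquad
    \sigma_\phi(h)+\frac{\delta_n}{h}\leq\frac{t_0}{4+2\sigma_\phi(h)}\left(1-\frac{2h}{\eps}\right).
\]
\end{assumption}

We write $a\lesssim b$ if $a\leq Cb$ with $C$ depending only on $L$, $D$, and $t_0$. The following statement contains the estimates of \cite[Theorem 2.2]{BCR}.

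\begin{theorem}[General Convergence Result]\label{thm:main}
Let Assumptions~\ref{ass:kernel}--\ref{ass:scaling} hold. Let $\vu$ solve \eqref{eq:discrete}, let $u$ solve \eqref{eq:AMLE}, and let $E$ be as in \eqref{eq:E}.
\begin{enumerate}
    \item We have
    \[
        \max_{\Omega_n}|u-\vu|\leq\sup_{\cl}|u-u_n|\lesssim\eps+\min\{\sqrt E,1\}\leq\eps+\sqrt[3]{E}.
    \]
    \item If $|\nabla u|\geq\alpha>0$ almost everywhere in $\Omega\setminus\cO$, then
    \[
        \max_{\Omega_n}|u-\vu|\leq\sup_{\cl}|u-u_n|\lesssim\eps+\frac{E}{\alpha}.
    \]
\end{enumerate}
\end{theorem}

Choosing $\eps$ gives rates in terms of the graph alone.

\begin{corollary}[Optimized Rates]
Let Assumptions~\ref{ass:kernel}--\ref{ass:data} hold, let $h$ and $\delta_n/h$ be sufficiently small, and set $\rho:=(\delta_n+\phi(h))/h$. Then
\[
    \sup_{\cl}|u-u_n|\lesssim\rho^{1/3}+h^{1/4}.
\]
In the second case of Theorem~\ref{thm:main}, we have $\sup_{\cl}|u-u_n|\lesssim(1+\alpha^{-1})(\rho^{1/2}+h^{1/3})$.
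\end{corollary}

\begin{proof}
For $\eps=\rho^{1/3}+h^{1/4}$ we have $E\leq2\eps^2$, and for $\eps=\rho^{1/2}+h^{1/3}$ we have $E\leq2\eps$. In both cases $h/\eps\leq h^{2/3}$, so Assumption~\ref{ass:scaling} holds when $h$ and $\delta_n/h$ are small.
\end{proof}

\begin{remark}[Relation to previous results]
The general rate that follows from \cite{BCR} is $\rho^{1/4}+h^{1/5}$. On a convex domain, where $\phi=0$, this is at best $\delta_n^{1/9}$, whereas the corollary gives $\delta_n^{1/7}$ for $h=\delta_n^{4/7}$. For nonvanishing gradient the rates agree. We do not claim that the exponents are optimal.
\end{remark}

\begin{remark}[On the formulation]
In \cite{BCR}, Assumption~\ref{ass:domain} is written for points of $\Omega$ and applied to points of $\cl$. We have stated it as it is used. The theorem there also has an equality sign between the error on $\Omega_n$ and the error on $\cl$. These can differ by a term of order $\delta_n$: for $\Omega=(0,1)$, $\cO=\cO_n=\{0,1\}$, $u(x)=x$, $\vg=g$, and $\eta(t)=1/t$ on $(0,1]$, only the first one vanishes. We therefore bound the larger of the two.
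\end{remark}

\subsection{Notation for the Proof}

From now on the hypotheses of Theorem~\ref{thm:main} are in force. We set
\begin{equation}\label{eq:theta}
    \kappa:=\frac{4(\delta_n+\phi(h))}{t_0h},\qquad
    \theta:=4\kappa+\frac{7h}{\eps}\leq\frac{16}{t_0}\,\eps E.
\end{equation}
Assumption~\ref{ass:scaling} gives $\kappa\leq1$, $\delta_n\leq t_0h/4$, and $\sigma_\phi(h)\leq1$. Hence, for $x,y\in\cl$,
\begin{equation}\label{eq:local}
    |x-y|\leq h\implies\dO(x,y)\leq2h,\qquad
    |x-y|\leq\delta_n\implies\dO(x,y)\leq h/2.
\end{equation}
In particular, every labeled vertex is within geodesic distance $h/2$ of $\cO$, and so belongs to
\[
    \Gamma:=\{\vx\in\Omega_n:\dist_\Omega(\vx,\cO)\leq2\eps\}.
\]

\begin{definition}
Let $v$ be a function on $\Omega_n$ or a continuous function on $\cl$. Let $v^r(x)$ be the maximum of $v$ over those points of $B(x,r)$ at which it is defined. We say that $v$ has the \emph{doubling property} if
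\begin{equation}\label{eq:doubling}
    v^{2\eps-h}(\vx)-v(\vx)\geq(2-\theta)\big(v^\eps(\vx)-v(\vx)\big)\qquad\text{for all }\vx\in\Omega_n\setminus\Gamma.
\end{equation}
\end{definition}

\section{Discrete: Steep Paths}\label{sec:discrete}

\subsection{Paths in Geometric Graphs}

A \emph{path} is a sequence of vertices $\vx_0,\dots,\vx_k$ with $k\geq1$, repetitions allowed, whose steps satisfy $|\vx_i-\vx_{i-1}|\leq h$. Its \emph{length} is $\sum_i|\vx_i-\vx_{i-1}|$. The next lemma takes the place of the cone estimates in \cite[Section 5.2]{BCR}.

\begin{lemma}\label{lem:paths}
Let $\vx,\vy\in\Omega_n$ and $r>0$.
\begin{enumerate}
    \item[(a)] If $\dO(\vx,\vy)\leq r$, there is a path from $\vx$ to $\vy$ in $B(\vx,r+h/2)$ with $N$ steps, each of length at most $t_0h$, where $Nt_0h\leq(1+\kappa)r+h$.
    \item[(b)] If a path from $\vx$ to $\vy$ has length $\ell$, then $\dO(\vx,\vy)\leq(1+\kappa)\ell+2h$.
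\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cut a geodesic from $\vx$ to $\vy$ into $N:=\lceil r/(t_0h-2\delta_n)\rceil$ equal pieces and apply $\pi_n$ to their endpoints. The steps have length at most $t_0h$, and the vertices lie in $B(\vx,r+h/2)$ by \eqref{eq:local}. The bound on $N$ follows from $t_0h/(t_0h-2\delta_n)\leq(1-\kappa/2)^{-1}\leq1+\kappa$.

(b) Deleting an inner vertex $\vx_i$ with $|\vx_{i+1}-\vx_{i-1}|\leq h$ leaves a path which is not longer. So we may assume that any two consecutive steps have total length greater than $h$. Summing gives $(k-1)h\leq2\ell$.

If $|\vx_i-\vx|\leq h$, as is the case for $i=1$, then $\dO(\vx,\vx_i)\leq2h$. Otherwise a geodesic from $\vx$ to $\vx_{i-1}$ contains a point $z$ with $|z-\vx_i|=h$, and Assumption~\ref{ass:domain} gives
\[
    \dO(\vx,\vx_i)\leq\dO(\vx,z)+|z-\vx_i|+\phi(h)\leq\dO(\vx,\vx_{i-1})+|\vx_{i-1}-\vx_i|+\phi(h).
\]
By induction, $\dO(\vx,\vy)\leq2h+\ell+(k-1)\phi(h)\leq2h+(1+\kappa)\ell$.
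\end{proof}

\subsection{Lipschitz and Doubling Estimates}

By Assumption~\ref{ass:kernel}, the weight between distinct vertices satisfies
\begin{equation}\label{eq:weights}
    w(\vx,\vy)\leq\frac{1}{|\vx-\vy|},\qquad\text{and}\qquad
    w(\vx,\vy)\geq\frac{1}{t_0h}\quad\text{if }|\vx-\vy|\leq t_0h.
\end{equation}
Let $v=\pm\vu$ and $a>0$. We call a step from $\vx$ to $\vy$ \emph{$a$-steep} if $w(\vx,\vy)(v(\vy)-v(\vx))\geq a$. Such a step has length at most $h$, and it increases $v$ by at least $a|\vx-\vy|>0$.

If this step ends at $\vy\notin\cO_n$, then the minimum in the equation for $v$ at $\vy$ is at most $-a$. So the maximum is at least $a$, which means that another $a$-steep step starts at $\vy$. Since $v$ increases strictly and $\Omega_n$ is finite, we conclude:
\begin{equation}\label{eq:continue}
    \text{every $a$-steep step can be continued by $a$-steep steps until $\cO_n$ is reached.}
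\end{equation}
Applying this to $-v$, we can continue backwards as well. This is our only use of the graph equation.

\begin{proposition}\label{prop:discrete}
Let $v=\pm\vu$.
\begin{enumerate}
    \item[(a)] We have $|v(\vx)-v(\vy)|\leq L(2\dO(\vx,\vy)+h)$ for all $\vx,\vy\in\Omega_n$.
    \item[(b)] The function $v$ has the doubling property.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) An $a$-steep step extends in both directions to a path of $a$-steep steps between labeled vertices. Along it $v$ gains at least $a\sum_iw(\vx_{i-1},\vx_i)^{-1}$, so $a\leq\Lip_n(\vg)\leq L$. By \eqref{eq:weights}, a step of length at most $t_0h$ therefore changes $v$ by at most $Lt_0h$. Now apply Lemma~\ref{lem:paths}(a) with $r=\dO(\vx,\vy)$.

(b) Let $\vx\in\Omega_n\setminus\Gamma$, $p:=v^\eps(\vx)-v(\vx)$, and $B:=B(\vx,2\eps-h)$. This ball contains $B(\vx,\eps+h/2)$ and no labeled vertex. We may assume $p>0$ and $\theta<1$, since otherwise \eqref{eq:doubling} is trivial.

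Lemma~\ref{lem:paths}(a) gives a path $\vx=\vx_0,\dots,\vx_N$ in $B$, with steps of length at most $t_0h$, such that
\[
    v(\vx_N)=v(\vx)+p,\qquad a:=\frac{p}{Nt_0h}\geq\frac{p}{(1+\kappa)(\eps+h)}.
\]
Let $j\geq1$ be the first index with $v(\vx_j)\geq v(\vx)+jp/N$. Then $v(\vx_j)-v(\vx_{j-1})\geq p/N$, so the $j$-th step is $a$-steep by \eqref{eq:weights}. Keep the first $j$ steps and continue by \eqref{eq:continue}. The new path must leave $B$. Stop it at the last vertex $\vz$ before it first does so, and let $\ell$ be its length up to $\vz$.

By \eqref{eq:local} we have $\dO(\vx,\vz)\geq2\eps-3h$, so Lemma~\ref{lem:paths}(b) gives $(1+\kappa)\ell\geq2\eps-5h$. The first $j$ steps have total length at most $jt_0h$, and together they gain at least $jp/N=ajt_0h$. Each later step also gains at least $a$ times its length. Therefore
\[
    v(\vz)-v(\vx)\geq a\ell\geq\frac{2\eps-5h}{(1+\kappa)^2(\eps+h)}\,p
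    \geq2\Big(1-\frac{5h}{2\eps}\Big)(1-\kappa)^2\Big(1-\frac h\eps\Big)p\geq(2-\theta)p,
\]
where all factors are positive because $\theta<1$. Since $\vz\in B$, this proves \eqref{eq:doubling}.
\end{proof}

\section{Continuum: Absolutely Minimizing Lipschitz Extensions}\label{sec:continuum}

The corresponding facts for $u$ are standard, and we derive them from \eqref{eq:AMLE} for completeness. Balls in $\cl$ are connected. Hence every component $V$ of an open set $U$ is open, and $\partial V\subset\partial U$.

\begin{proposition}\label{prop:continuum}
Let $v=\pm u$.
\begin{enumerate}
    \item[(a)] We have $\Lip_\Omega(v;\cl)\leq L$.
    \item[(b)] The function $v$ has the doubling property.
    \item[(c)] If $|\nabla u|\geq\alpha$ almost everywhere in $\Omega\setminus\cO$, then $v^\eps-v\geq\alpha\eps$ on $\Omega_n\setminus\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $v$ is $L$-Lipschitz on $\cO$, and hence by \eqref{eq:AMLE} on the closure of each component of $\cl\setminus\cO$. A geodesic which avoids $\cO$ stays in one component. For any other geodesic, split it at its first and last point in $\cO$ and add the three estimates.

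(b) Let $x\in\cl$ and $0<r<\dist_\Omega(x,\cO)$. We claim that
\begin{equation}\label{eq:cone}
    v\leq c:=v(x)+a\,\dO(x,\cdot)\quad\text{on }B(x,r),\qquad\text{where }a:=\frac{v^r(x)-v(x)}{r}.
\end{equation}
The set $\{y\in B(x,r):v(y)>c(y)\}$ contains neither $x$ nor a point at distance $r$ from $x$. So it is open, and $v=c$ on its boundary. Suppose that it contains a point $y$, and let $V$ be the component of $y$. By \eqref{eq:AMLE} we have $\Lip_\Omega(v;\overline V)\leq a$. A geodesic from $y$ to $x$ meets $\partial V$ in a point $z$, and we get the contradiction $v(y)\leq c(z)+a\,\dO(z,y)=c(y)$.

Now take $x=\vx\in\Omega_n\setminus\Gamma$ and $r=2\eps-h$. Then \eqref{eq:cone} gives $v^\eps(\vx)-v(\vx)\leq a\eps$. This is \eqref{eq:doubling} with the smaller number $h/\eps$ in place of $\theta$.

(c) Let $\vx\in\Omega_n\setminus\Gamma$. Arbitrarily close to $\vx$ there are points $x\in\Omega\setminus\cO$ at which $v$ is differentiable with $|\nabla v(x)|\geq\alpha$. Apply \eqref{eq:cone} with $r=\eps-\dO(\vx,x)$. Since $\dO(x,\cdot)$ is Euclidean near $x$, we get $a\geq\alpha$. Hence $v^\eps(\vx)\geq v^r(x)\geq v(x)+\alpha r$, and we let $x\to\vx$.
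\end{proof}

\section{Discrete-to-Continuum Convergence}\label{sec:convergence}

\subsection{Comparison from the Doubling Property}

We now come to the main step. It takes place on the finite set $\Omega_n$ and treats the two functions symmetrically. We will apply it with $v_1=\pm\vu$ and $v_2=\mp u$.

\begin{proposition}\label{prop:comparison}
Let $\eps\leq D$. Let $v_1$ and $v_2$ have the doubling property and satisfy $\max v_i-\min v_i\leq K$. Then for every $\lambda>0$,
\[
    \max_{\Omega_n}(v_1+v_2)\leq\max_\Gamma(v_1^\eps+v_2^\eps)+4\lambda K^2+\frac{24D\theta}{\lambda\eps}.
\]
The last term can be omitted if $v_2^\eps-v_2>4\theta/\lambda$ on $\Omega_n\setminus\Gamma$.
\end{proposition}

\begin{proof}
After adding constants we have $0\leq v_i\leq K$. We may assume $2\lambda K\leq1$, since otherwise $4\lambda K^2\geq2K$ and the claim is trivial. Then $f(t):=t+\lambda t^2$ satisfies $1\leq f'\leq2$ on $[0,K]$. Set $\beta:=4\theta/\lambda$, and define on $\Omega_n$
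\[
    F_i:=f(v_i^\eps),\qquad P_i:=f(v_i^\eps)-f(v_i).
\]
We call two vertices \emph{close} if their geodesic distance is at most $\eps$. If $\vx$ and $\vy$ are close, then $v_i^\eps(\vy)\geq v_i(\vx)$, and so
\begin{equation}\label{eq:drop}
    F_i(\vx)-F_i(\vy)\leq P_i(\vx).
\end{equation}

\paragraph{Step 1.} \emph{If $\vx\notin\Gamma$ and $P_i(\vx)>\beta$, then some vertex $\vy$ close to $\vx$ satisfies $F_i(\vy)-F_i(\vx)>P_i(\vx)$.}

Put $t:=v_i^\eps(\vx)$ and $p:=t-v_i(\vx)$. From $2p\geq P_i(\vx)>\beta$ we get $\lambda p>2\theta$. Let $z$ maximize $v_i$ in $B(\vx,2\eps-h)$, and let $\vy$ be the image under $\pi_n$ of the midpoint of a geodesic from $\vx$ to $z$. By \eqref{eq:local}, both $\vx$ and $z$ lie in $B(\vy,\eps)$. So the doubling property gives $v_i^\eps(\vy)\geq t+(1-\theta)p$, and by convexity of $f$,
\[
    F_i(\vy)-F_i(\vx)\geq f'(t)(1-\theta)p\geq f'(t)p-2\theta p>f'(t)p-\lambda p^2=P_i(\vx).
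\]

\paragraph{Step 2.} \emph{Let $b:=\max_\Gamma(F_1+F_2)$. Then $P_1,P_2\leq\beta$ on $Y:=\{\vx\in\Omega_n:F_1(\vx)+F_2(\vx)>b\}$.}

Suppose not. Choose $\vx\in Y$ and $i\in\{1,2\}$ for which $m:=P_i(\vx)$ is largest, say $i=1$. Then $m>\beta$ and $\vx\notin\Gamma$, so Step 1 provides a vertex $\vy$. In passing from $\vx$ to $\vy$, the function $F_1$ rises by more than $m$, while $F_2$ falls by at most $P_2(\vx)\leq m$. Hence $\vy\in Y$. But \eqref{eq:drop}, with $\vx$ and $\vy$ exchanged, gives
\[
    P_1(\vy)\geq F_1(\vy)-F_1(\vx)>m,
\]
which contradicts the choice of $m$.

\paragraph{Step 3.} \emph{Conclusion.}

Join $\vx\in Y$ to a vertex of $\Gamma$ by a geodesic. Cut it into $\lceil2D/\eps\rceil\leq3D/\eps$ equal pieces and apply $\pi_n$ to their endpoints. Consecutive vertices are close, since $\eps/2+h\leq\eps$. Follow them up to the first one outside $Y$. By \eqref{eq:drop} and Step 2, each move lowers $F_1+F_2$ by at most $2\beta$. Thus, on $Y$ and trivially also outside $Y$,
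\[
    v_1+v_2\leq F_1+F_2\leq b+\frac{6\beta D}{\eps}.
\]
Since $b\leq\max_\Gamma(v_1^\eps+v_2^\eps)+2\lambda K^2$, the first claim follows. Under the additional hypothesis we have $P_2\geq v_2^\eps-v_2>\beta$ outside $\Gamma$. Then $Y$ is empty by Step 2, and $F_1+F_2\leq b$ on all of $\Omega_n$.
\end{proof}

\subsection{Convergence Rates}

It remains to estimate the term on $\Gamma$ and to choose $\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z\in\cO$ and $\vz:=\pi_{\cO_n}(z)$. If a vertex $\vx$ and a point $y$ lie in $B(z,r)$, then Propositions~\ref{prop:discrete}(a) and~\ref{prop:continuum}(a), Assumption~\ref{ass:data}, and \eqref{eq:local} give
\begin{equation}\label{eq:boundary}
\begin{aligned}
    |\vu(\vx)-u(y)|&\leq|\vu(\vx)-\vu(\vz)|+|\vg(\vz)-g(z)|+|u(z)-u(y)|\\
    &\leq L(2r+2h)+L\delta_n+Lr\leq3L(r+\eps).
\end{aligned}
\end{equation}
Taking $r=D$ shows that $\sup_{\cl}|u-u_n|\leq3L(D+\eps)$. This proves the theorem if $\eps>D$, and its first part if $E\geq1$.

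Let now $\eps\leq D$. By Propositions~\ref{prop:discrete} and~\ref{prop:continuum}, we can apply Proposition~\ref{prop:comparison} to $(v_1,v_2)=(\vu,-u)$ and to $(-\vu,u)$, with $K=3LD$. The $\eps$-ball around a vertex of $\Gamma$ lies in $B(z,3\eps)$ for some $z\in\cO$. So \eqref{eq:boundary} gives $v_1^\eps+v_2^\eps\leq12L\eps$ on $\Gamma$, and we obtain
\[
    \max_{\Omega_n}|u-\vu|\leq12L\eps+36\lambda L^2D^2+\frac{24D}{\lambda}\,\frac{\theta}{\eps}\qquad\text{for all }\lambda>0.
\]
By \eqref{eq:theta} we have $\theta/\eps\lesssim E$. For $\lambda=\sqrt E$ the right hand side is therefore $\lesssim\eps+\sqrt E$.

In the second case choose $\lambda=5\theta/(\alpha\eps)$. Then $4\theta/\lambda<\alpha\eps$, so by Proposition~\ref{prop:continuum}(c) the last term can be omitted. What remains is $\lesssim\eps+E/\alpha$.

Finally, $|u-u\circ\pi_n|\leq Lh/2\leq L\eps$, so both bounds carry over to $\sup_{\cl}|u-u_n|$.
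\end{proof}

\end{document}
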